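# Restricted Chase Termination: No Computable Strategy Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restricted chase repairs violations of existential rules one at a time, and the order of the repairs can decide whether it halts. A strategy makes an irrevocable choice of repair at every step, on every input. We show that no computable strategy halts whenever a good order exists, even if it only has to succeed on single-head rule sets that have a good order for every database. Fairness is a second obstacle. Every effectively verifiable form of it excludes all terminating sequences of some input, although a fixed rule priority makes the same rules halt on every database. Randomness nearly removes both obstacles. For every $\epsilon>0$, one randomised algorithm halts on all rule sets that have a good order for every database, and is fair with probability at least $1-\epsilon$ on every other input. The value $\epsilon=0$ is impossible. We also determine which oracles compute an optimal fair strategy. Finally, for rules with arbitrary heads, termination under all computable fair strategies is $\Pi^0_3$-complete.

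## 1 Introduction

The chase computes a universal model of a knowledge base (KB), that is, of a database together with a set of existential rules. It is a standard tool for query answering, data exchange, and reasoning about dependencies [1, 5]. Implementations commonly use the *restricted* chase, which applies a rule only where it is violated. Whether this procedure halts depends on the order of rule applications.

**Example 1.** Consider the database $\{\mathtt A(c)\}$ and the rules
$$\mathtt A(x)\to\exists y.\,\mathtt S(x,y),\qquad \mathtt A(x)\to\exists y.\,\mathtt E(x,y),\qquad \mathtt S(x,y)\to\mathtt E(x,x),\qquad \mathtt E(x,y)\to\mathtt A(y).$$
Applying the first rule and then the third satisfies all four. If we always repair the oldest violation, the second rule is applied before the third. This creates a new $\mathtt A$-term, and the same happens again forever.

An implementation therefore needs a *strategy*, which selects the next rule application. Two classes describe what the best order can achieve:

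- $\mathsf{CTK}_\exists$ contains the KBs that have a terminating chase sequence.
- $\mathsf{CTR}_\exists$ contains the rule sets that have one for every database.

A strategy is *optimal for KBs* if it terminates on all of $\mathsf{CTK}_\exists$. It is *optimal for rule sets* if it terminates on every KB whose rule set is in $\mathsf{CTR}_\exists$.

Carral, Gerlach, Larroque, and Thomazo [3] showed that termination under all fair orders is $\Pi^1_1$-complete. They proposed to replace fairness by a stronger, finitely verifiable condition, such as breadth-first application. This raises the question of which condition to choose. The ideal one would keep fairness, which guarantees that the result is a model, and would terminate whenever any order does.

Exhaustive search is not an answer, since it never takes a first step on an input without a terminating sequence. For rule sets, however, there is reason for hope. Every intermediate result can be viewed as a database, so no mistake is fatal. An engine might chase and search at the same time until the search catches up.

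Our main contribution is to show that this hope fails for deterministic algorithms and succeeds, up to an arbitrarily small error, for randomised ones. The negative results in (1)–(3) need only single-head rules, of which just two have existential variables.

1. **No computable strategy is optimal for rule sets, fair or not.** None even matches the better of two fixed rule priorities. Moreover, there is one rule set in $\mathsf{CTR}_\exists$ on which every primitive recursive strategy fails for some database (Theorem 7).
2. **Every verifiable form of fairness loses termination.** Each one excludes all terminating sequences of some KB whose rule set halts on every database under a fixed priority (Theorem 9).
3. **Coins help for rule sets.** With $m$ coin flips, one algorithm terminates on all of $\mathsf{CTR}_\exists$ and is fair with probability at least $1-2^{-m}$ on every KB. With the remaining probability it may stall, and some such risk is unavoidable (Theorem 12). The oracles that compute a fair strategy optimal for rule sets are exactly those of hyperimmune degree (Theorem 13).
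4. **Computable strategies lower the complexity of universal termination.** For arbitrary rules, termination under all computable fair strategies is $\Pi^0_3$-complete, both for KBs and for rule sets (Theorem 14).

The main difficulty in (1) and (2) is that the counterexample must belong to $\mathsf{CTR}_\exists$. It must defeat a given strategy forever, yet allow termination from every database, however ill-formed. We achieve this by letting a computation *block* rule applications. Ill-formed data then only cause more blocking.

Section 2 fixes notation and Section 3 discusses related work. Sections 4 and 5 treat KBs and rule sets, Section 6 adds coins and oracles, and Section 7 studies universal termination. Section 8 lists open problems.

## 2 Preliminaries

***First-Order Logic.*** Terms are constants, nulls, or variables. A *fact* is a variable-free atom, and a *database* is a finite set of facts without nulls. A *rule* has the form $B[\vec x,\vec y]\to\exists\vec z.\,H[\vec y,\vec z]$, where $B$ and $H$ are conjunctions of atoms. It is *Datalog* if $\vec z$ is empty, and *single-head* if $H$ is one atom. A rule set is a finite list of rules. A database may use any predicates, including those in rule heads.

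***The Chase.*** A *trigger* is a rule with a substitution for its body variables. It is *loaded* for a fact set $F$ if it maps the body into $F$. It is *obsolete* if it extends to a map of the head into $F$, and *active* if it is loaded and not obsolete. Applying it adds the head, using the first unused nulls for $\vec z$.

A *derivation* of $\langle\Sigma,D\rangle$ is a sequence $D=F_0,F_1,\dots$ obtained by applying active triggers. It is *fair* if every trigger loaded for some $F_i$ is obsolete for some $F_j$. A fair derivation is a *chase sequence*, and a finite chase sequence is *terminating*. Only finitely many Datalog steps can occur in a row, so an infinite derivation creates infinitely many nulls. The classes $\mathsf{CTK}_\forall$ and $\mathsf{CTR}_\forall$ contain the KBs and rule sets all of whose chase sequences terminate.

**Definition 2.** A *strategy* is a function that maps every KB, and every finite derivation of it that still has an active trigger, to such a trigger. Its *run* on a KB is the derivation obtained by following these choices for as long as possible. A strategy is *fair* if all its runs are.

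The strategy OLDEST applies an active trigger that became loaded earliest. It is fair. A derivation is *Datalog-first* if it applies other rules only when no Datalog trigger is active. The strategies FIRST and LAST are Datalog-first. When no Datalog trigger is active, they use the first and the last listed rule with an active trigger, respectively. All remaining ties are broken in a fixed computable way.

A *completion* of a finite derivation is a list of further steps that makes it terminating. If one exists, exhaustive search finds a shortest one. Renaming nulls to fresh constants gives the following.

**Fact 3.** If $\Sigma\in\mathsf{CTR}_\exists$, then every finite derivation of every KB $\langle\Sigma,D\rangle$ has a completion.

***Computability Theory.*** We write $\varphi_e$ for the partial function computed by machine $e$. A computation takes at least one step, and at least as many steps as the length of its output. The recursion theorem [15] says that for every partial computable $\psi$ there is an $e$ with $\varphi_e(x)=\psi(e,x)$ for all $x$.

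An oracle has *PA degree* if it computes a total $\{0,1\}$-valued function that maps $e$ to $\varphi_e(0)$ whenever $\varphi_e(0)\in\{0,1\}$. It then computes a total $\{0,1\}$-valued extension of every partial computable $\{0,1\}$-valued function. An oracle has *hyperimmune degree* if it computes a function that no computable function bounds pointwise. A computable oracle has neither property. Every undecidable recursively enumerable (RE) set has hyperimmune degree, but some undecidable sets do not [6].

***Datalog on Words.*** The *structure* of a word $a_1\cdots a_n$ has elements $0,\dots,n$ and facts $\mathtt{Init}(0)$, $\mathtt{End}(n)$, and $\mathtt E_{a_i}(i-1,i)$ for $1\le i\le n$.

**Fact 4** ([14]; see [1, Section 17.4])**.** From a polynomially clocked machine deciding a language $L$, one can compute a Datalog program that derives its goal on the structure of $w$ if and only if $w\in L$.

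The usual statement allows negated input atoms. On word structures, these are definable without negation from the transitive closure of the successor relation.

We run one copy of this program for every term. Given binary predicates $\mathtt{Anc}$ and $\mathtt{Init}$, the *view* of a term $t$ is the following structure. Its elements are the $v$ with $\mathtt{Anc}(v,t)$, and its edges are the $\mathtt E_a$-facts between them. Its initial elements are the $v$ with $\mathtt{Init}(v,t)$, and its end is $t$.

To obtain the rule set $\Pi_L$, add an argument $t$, the *key*, to every derived predicate of the program. Read all input atoms in the view of $t$, and call the goal $\mathtt{Acc}(t)$. Since Datalog is preserved under homomorphisms, we have:

- **(V1)** If $F$ satisfies $\Pi_L$ and the structure of a word in $L$ maps homomorphically into the view of $t$, then $\mathtt{Acc}(t)\in F$.
- **(V2)** Suppose that the database has no fact with key $t$, and that the view of $t$ is contained in a copy of the structure of $w$. Then a derivation produces $\mathtt{Acc}(t)$ only if $w\in L$.

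## 3 Related Work

***Strategies.*** The closest earlier results concern particular strategies. Leclère et al. [13] gave a linear rule set in $\mathsf{CTR}_\exists$ on which breadth-first application can never terminate from some database. Carral et al. [4] gave a rule set in $\mathsf{CTR}_\exists$ that defeats Datalog-first application. We know of no earlier result that covers all computable strategies or all verifiable conditions. Table 1 summarises ours.

| | Optimal for KBs | Optimal for rule sets |
|---|---|---|
| Computable strategy | none | none |
| Oracles that compute a fair strategy | those that compute the halting problem | those of hyperimmune degree |
| Oracles that compute a strategy, fair or not | those of PA degree | open |
| Terminates with probability $\ge p$, fair with probability $\ge q$ | only if $p+q\le 1$ | $p=1$ for any $q<1$; no $p>0$ for $q=1$ |

*Table 1: What an optimal strategy requires. The probability $p$ refers to the inputs on which optimality demands termination, and $q$ refers to all inputs.*

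The core chase halts whenever a finite universal model exists [5], but it may remove facts. Our results concern the restricted chase, whose steps are final.

***Chase Termination.*** The class $\mathsf{CTK}_\exists$ is RE-complete [5] and $\mathsf{CTR}_\exists$ is $\Pi^0_2$-complete [9]. This hardness does not by itself exclude an optimal strategy, because a strategy need not recognise the inputs on which it halts. The classes $\mathsf{CTK}_\forall$ and $\mathsf{CTR}_\forall$ are $\Pi^1_1$-complete [3]. For single-head rules, fairness is irrelevant to universal termination [8]. Theorem 9 shows that enforcing it can nevertheless destroy termination.

***Techniques.*** Giving every term its own Datalog computation goes back to Gogacz and Marcinkowski [7], and is also used in [12]. Section 7 uses the emergency brake of Krötzsch, Marx, and Rudolph [10], repeated as in [3].

Three ideas come from computability theory. Theorem 7(1) resembles the non-union theorem of inductive inference [2]. Theorem 13 parallels Kurtz's characterisation of the weakly 1-generic degrees [11]. The algorithm of Theorem 12 adapts the "fireworks" argument, which is rooted in Martin's theorem that almost every set has hyperimmune degree [6, 16].

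## 4 Knowledge Base Termination

**Theorem 5.** *Let $X$ be an oracle.*

1. *$X$ computes a strategy that is optimal for KBs if and only if $X$ has PA degree.*
2. *$X$ computes a fair strategy that is optimal for KBs if and only if $X$ computes the halting problem.*

We first describe two families of rule sets, which Sections 5 and 6 also use.

***Schema.*** The binary predicates $\mathtt E_0$ and $\mathtt E_1$ form a tree whose root is marked by $\mathtt{Start}$. A term marked $\mathtt{Ok}$ asks for two successors. A term marked $\mathtt{Closed}$ may use a sink as both successors. We write $\mathit{sink}(z)$ for $\mathtt E_0(z,z)\wedge\mathtt E_1(z,z)$.

***The Rules.*** Let $L\subseteq\{0,1\}^*$ be decidable in polynomial time. Take $\Pi_L$ and the following rules for $a\in\{0,1\}$, with $R_0$ listed before $R_1$:

$$\mathtt{Ok}(u)\to\exists v.\,\mathtt E_a(u,v)\tag{$R_a$}$$

$$\begin{aligned}
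\mathtt{Start}(t)&\to\mathtt{Anc}(t,t) & \mathtt{Start}(v)\wedge\mathtt{Anc}(v,t)&\to\mathtt{Init}(v,t)\\
\mathtt E_a(v,t)&\to\mathtt{Anc}(t,t) & \mathtt{Start}(v)\wedge\mathtt{Anc}(v,t)\wedge\mathit{sink}(z)&\to\mathtt{Ok}(t)\\
\mathtt E_a(v,v')\wedge\mathtt{Anc}(v',t)&\to\mathtt{Anc}(v,t) & \mathtt{Acc}(u)&\to\mathtt{Closed}(u)\\
&& \mathtt{Closed}(u)\wedge\mathit{sink}(z)&\to\mathtt E_a(u,z)
\end{aligned}$$

The *choice* rule set $\Sigma^{\mathrm{ch}}_L$ also contains, for $a\in\{0,1\}$,
$$\mathtt E_a(u,v)\to\mathtt{Closed}(u).$$
The *delay* rule set $\Sigma^{\mathrm{de}}_L$ instead contains
$$\mathtt E_0(u,v)\wedge\mathtt{Closed}(v)\to\mathtt{Closed}(u).$$
All rules are single-head, and only $R_0$ and $R_1$ are not Datalog. A null created by applying $R_a$ to $u$ is a *child* of $u$. Every term has at most one child for each $a$.

For $w=a_1\cdots a_n$, the database $D_w$ contains $\mathtt{Start}(c_0)$ and $\mathit{sink}(z)$. For $1\le i\le n$, it also contains $\mathtt E_{a_i}(c_{i-1},c_i)$, $\mathtt E_0(c_{i-1},z)$, and $\mathtt E_1(c_{i-1},z)$.

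In a derivation from $D_w$, every constant other than $c_n$ has both successors from the start. So all nulls descend from $c_n$. We call $c_n$ and its descendants *nodes*, and identify each node with the label of its path from $c_0$. An *extension* of a word may be the word itself.

***Correctness.*** The next lemma restricts the ways in which a derivation can end.

**Lemma 6.** *Consider a derivation of $\langle\Sigma^{\mathrm{ch}}_L,D_w\rangle$ or of $\langle\Sigma^{\mathrm{de}}_L,D_\varepsilon\rangle$.*

1. *Suppose that a node $u$ has an edge to $z$. For $\Sigma^{\mathrm{ch}}_L$, either $u\in L$ or $u$ has a child. For $\Sigma^{\mathrm{de}}_L$, some node $u0^n$ is in $L$.*
2. *If some node has no extension in $L$, the derivation is not terminating.*

*Proof.* Every new edge leads either to a fresh child or to a sink. Hence $z$ remains the only sink, and its outgoing edges are loops. The view of a node $u$ is thus contained in the structure of the word $u$. By (V2), $\mathtt{Acc}(u)$ implies $u\in L$.

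An edge from $u$ to $z$ is added only after $\mathtt{Closed}(u)$. So the step that adds $\mathtt{Closed}(u)$ uses either $\mathtt{Acc}(u)$ or an edge to a child of $u$. For $\Sigma^{\mathrm{de}}_L$, this child is $u0$ and is already closed. Induction on the derivation gives (1).

For (2), suppose that the derivation is terminating and that the node $p$ has no extension in $L$. Let $u$ be a longest node extending $p$. It has no child, and by (1) it has no edge to $z$. The last fact set satisfies the Datalog rules, so it contains $\mathtt{Ok}(u)$. Hence $R_0$ is violated, a contradiction. ∎

*Proof of Theorem 5.* (1) Let $X$ have PA degree. For a derivation and an active trigger, ask whether the trigger starts the lexicographically first shortest completion. The answer is partial computable, and is defined whenever a completion exists. Use $X$ to extend it to a total function. Choose a trigger with answer "yes" if there is one, and any active trigger otherwise. On a KB in $\mathsf{CTK}_\exists$, every step then shortens the shortest completion.

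Conversely, let $X$ compute a strategy that is optimal for KBs. Let $L$ contain $aw$ if machine $e$ on input $0$ outputs the bit $a$ within $|w|$ steps. Run the strategy on $\langle\Sigma^{\mathrm{ch}}_L,D_\varepsilon\rangle$. Since $\varepsilon\notin L$, Lemma 6(1) shows that it must create a child of the root. Let $a_e$ be the first one.

Suppose that $\varphi_e(0)=b\in\{0,1\}$. The Datalog-first derivation that creates $b,b0,b00,\dots$ reaches $L$ and terminates. So the run terminates as well, and Lemma 6(2) gives $a_e=b$. The function $e\mapsto a_e$ shows that $X$ has PA degree.

(2) With the halting problem as an oracle, we can decide whether a completion exists. We follow a shortest one if so, and act as OLDEST otherwise.

Conversely, let $L$ contain $0^n$ if machine $e$ halts on input $0$ within $n$ steps. Put $\mathcal K_e=\langle\Sigma^{\mathrm{de}}_L,D_\varepsilon\rangle$. Then:

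- **(H1)** If the machine halts, then $\mathcal K_e\in\mathsf{CTK}_\exists$, and no terminating sequence creates the node $1$. Indeed, FIRST creates $0,00,\dots$ until it reaches $L$, closes all these nodes, and stops. The second claim is Lemma 6(2).
- **(H2)** If the machine does not halt, then every chase sequence of $\mathcal K_e$ creates the node $1$. Indeed, $L$ is empty, so the root never gets an edge to $z$.

A fair strategy that is optimal for KBs therefore creates the node $1$ exactly when the machine does not halt. If $X$ computes this strategy, non-halting is RE relative to $X$. So $X$ decides the halting problem. ∎

## 5 Rule Set Termination

The proof above punishes one wrong choice forever. By Fact 3, a rule set in $\mathsf{CTR}_\exists$ cannot do this. Nevertheless, the following holds.

**Theorem 7.**

1. *For every computable strategy $\tau$, there is a single-head rule set $\Sigma$ such that one of FIRST and LAST terminates on $\langle\Sigma,D\rangle$ for all $D$, while $\tau$ does not terminate on $\langle\Sigma,D\rangle$ for some $D$.*
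2. *For every uniformly computable sequence $\tau_0,\tau_1,\dots$ of strategies, there is a single-head $\Sigma\in\mathsf{CTR}_\exists$ such that each $\tau_i$ fails to terminate on some KB with $\Sigma$.*

Part (2) applies to all primitive recursive strategies at once. List the primitive recursive functions and replace illegal outputs by the choice of OLDEST. Thus even a strategy written specifically for $\Sigma$ cannot be efficient.

Our second theorem concerns the alternatives to fairness suggested in [3].

**Definition 8.** A *verifiable fairness condition* is an RE set $V$ of finite derivations, each given with its KB, such that every unfair infinite derivation has a prefix in $V$. A chase sequence *obeys* $V$ if none of its prefixes is in $V$.

The breadth-first condition of [3] is an example. Every computable fair strategy gives another: let $V$ contain the derivations that deviate from its runs.

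**Theorem 9.** *For every verifiable fairness condition $V$, there is a single-head rule set $\Sigma$ such that FIRST terminates on $\langle\Sigma,D\rangle$ for all $D$, while for some $D$ no terminating sequence of $\langle\Sigma,D\rangle$ obeys $V$.*

Both theorems rest on the next lemma, which handles arbitrary databases.

**Lemma 10.**

1. *Let $a\in\{0,1\}$, and suppose that every word $w$ has an extension $wa^n$ in $L$. Then $\Sigma^{\mathrm{ch}}_L$ terminates on every database under FIRST if $a=0$, and under LAST if $a=1$. If $a=0$, then $\Sigma^{\mathrm{de}}_L$ also terminates on every database under FIRST.*
2. *If every word has an extension in $L$, then $\Sigma^{\mathrm{ch}}_L\in\mathsf{CTR}_\exists$.*

*Proof.* A *reading* of a term $t$ is the label of a walk along $\mathtt E_0$- and $\mathtt E_1$-facts from a $\mathtt{Start}$-term to $t$. A term may have no reading or many, and readings persist during a derivation.

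Consider a Datalog-first derivation from an arbitrary database. Suppose that $R_0$ or $R_1$ is applied to a null $u$, and let $F$ be the fact set just before this step. The database does not mention $u$, so $\mathtt{Ok}(u)$ and all facts $\mathtt{Anc}(v,u)$ were derived by the rules. Hence $u$ has a reading and $F$ contains a sink.

Since $F$ satisfies the Datalog rules, every closed term has both successors. By (V1), every term with a reading in $L$ is closed. The trigger is active, so:

> $(\ast)$ When a null receives a child, it has a reading, it is not closed, and none of its readings is in $L$.

If the derivation is infinite, König's lemma gives nulls $u_0,u_1,\dots$ in which each is a child of the previous one. We exclude such a path.

(1) We claim that $R_{1-a}$ is never applied to a null $u$. Otherwise $F$ satisfies $R_a$, by the priority of the strategy.

- For $\Sigma^{\mathrm{ch}}_L$, the null $u$ then has an $\mathtt E_a$-successor and is closed.
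- For $\Sigma^{\mathrm{de}}_L$, let $w$ be a reading of $u$ and choose $n$ with $w0^n\in L$. Every term with a reading is marked $\mathtt{Ok}$ in $F$, and so has an $\mathtt E_0$-successor. Hence a walk labelled $0^n$ starts at $u$. Its end is closed, and the delay rule closes $u$.

Both cases contradict $(\ast)$. So all edges of the infinite path are labelled $a$. Let $w$ be a reading of $u_0$ at the time it receives $u_1$. Then $u_n$ has the reading $wa^n$ when it receives $u_{n+1}$. For some $n$, this contradicts $(\ast)$.

(2) For a term $u$ with a reading, let $d(u)$ be the least length of a word $x$ such that $wx\in L$ for some current reading $w$ of $u$. Build a Datalog-first derivation as follows. Whenever we select a null $u$ with an active trigger, $d(u)\ge1$ by $(\ast)$. Take a word $x$ that attains $d(u)$, and apply $R_a$ for its first letter $a$. Triggers on constants are applied arbitrarily.

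After this step, $u$ is closed before it can receive a second child. Its child $v$ satisfies $d(v)<d(u)$, and $d(v)$ never increases. So the path $u_0,u_1,\dots$ cannot be infinite. ∎

***Diagonalising against a Strategy.*** We let $L$ contain almost all words of certain sparse lengths. The exceptions are the words below a deep node that the strategy has already created.

*Proof of Theorem 7.* We prove both parts together. For (1), use the single index $i=0$, with $\tau_0=\tau$ and $w_0=\varepsilon$. For (2), use all $i\in\mathbb N$, with $w_i=1^i0$.

View $\varphi_e(i,j)$ as a binary word. Put $t_e(i,-1)=|w_i|$. For $j\ge0$, let $t_e(i,j)$ be $|w_i|$ plus the total time that machine $e$ needs on the inputs $(i,0),\dots,(i,j)$. It is undefined if one of these computations diverges. Define
$$L_e=\{w\mid \text{for some } i \text{ and } j\ge 0:\ w \text{ extends } w_i,\ \ |w|=t_e(i,j),\ \text{ and } w \text{ does not extend } \varphi_e(i,j)\}.$$
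Membership is decided by simulating machine $e$ for $|w|$ steps in total. So $\Sigma_e=\Sigma^{\mathrm{ch}}_{L_e}$ is computable from $e$.

By the recursion theorem, there is an $e$ such that $\varphi_e(i,j)$ is the first node longer than $t_e(i,j-1)$ in the run of $\tau_i$ on $\langle\Sigma_e,D_{w_i}\rangle$. The value is undefined if this bound is undefined or no such node appears. Fix $i$, and write $p_j=\varphi_e(i,j)$ and $t_j=t_e(i,j)$.

*Every $p_j$ is defined.* Otherwise, let $j$ be least with $p_j$ undefined. The words of $L_e$ that extend $w_i$ then have lengths among $t_0,\dots,t_{j-1}$. If $j=0$, the node $w_i$ has no extension in $L_e$. If $j>0$, the node $p_{j-1}$ has none. Indeed, it is longer than $t_{j-2}$, and its extensions of length $t_{j-1}$ are excluded by definition.

By Lemma 6(2), the run does not terminate. Since a strategy always makes a choice, the run is infinite and creates arbitrarily long nodes. Hence $p_j$ is defined, a contradiction.

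It follows that $|p_j|$ tends to infinity. In particular, $\tau_i$ does not terminate on $\langle\Sigma_e,D_{w_i}\rangle$.

*The rule set can terminate.* Suppose that $w$ extends $w_i$ and that $wa^n\notin L_e$ for all $n$. Then $p_j$ is a prefix of the infinite word $waaa\cdots$ for all large $j$. Since $|p_j|\to\infty$, this cannot happen for one word with $a=0$ and for another with $a=1$. So there is a letter $a$, depending only on $i$, such that every extension $w$ of $w_i$ has an extension $wa^n$ in $L_e$.

Part (1) now follows from Lemma 10(1). For part (2), every word $w$ has an extension that extends some $w_i$, namely $w0$. So Lemma 10(2) applies. ∎

***Outwaiting a Fairness Condition.*** Let $f$ map a KB and a number to a number. A chase sequence of $\mathcal K$ is *$f$-prompt* if, for all $i$, every trigger loaded for $F_i$ is obsolete for $F_{f(\mathcal K,i)}$. Here we pad a finite sequence by repeating its last set.

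**Lemma 11.** *For every computable $f$, there is an $L$ such that FIRST terminates on $\Sigma^{\mathrm{de}}_L$ with every database, but every $f$-prompt chase sequence of $\langle\Sigma^{\mathrm{de}}_L,D_\varepsilon\rangle$ is infinite.*

*Proof.* Increasing $f$ only adds prompt sequences. So we may assume that $f$ is non-decreasing in $i$ and that $f(\mathcal K,i)>i$.

Let $L_e$ contain all words with the factor $01$, and every word $1^k0^n$ such that machine $e$ halts on input $k$ within $n$ steps. Put $\mathcal K=\langle\Sigma^{\mathrm{de}}_{L_e},D_\varepsilon\rangle$ and $g(i)=f(\mathcal K,i)$. Define
$$s_0=0,\qquad s_{k+1}=g^{k+3}(s_k),$$
where the exponent denotes iteration. These numbers are computable from $e$ and $k$. By the recursion theorem, choose $e$ so that $\varphi_e(k)$ is a word of length $s_{k+1}+1$. Machine $e$ then halts on every $k$, after more than $s_{k+1}$ steps.

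A word without the factor $01$ has the form $1^k0^n$. Hence every word $w$ has an extension $w0^n$ in $L_e$, and Lemma 10(1) gives the first claim.

Consider an $f$-prompt chase sequence of $\mathcal K$. We show by induction that the node $u=1^k$ occurs in $F_{s_k}$. This is clear for $k=0$.

Once $u$ exists, $k+1$ successive Datalog steps derive $\mathtt{Anc}(c_0,u)$, and one more derives $\mathtt{Ok}(u)$. By promptness, $\mathtt{Ok}(u)$ holds at step $g^{k+2}(s_k)$. So $u$ has an $\mathtt E_1$-successor in $F_{s_{k+1}}$.

If this successor were $z$, Lemma 6(1) would give a node $1^k0^n\in L_e$ in $F_{s_{k+1}}$. Then $n>s_{k+1}$. This is impossible, since every step creates at most one node. So the successor is the node $1^{k+1}$. All nodes $1^k$ are created, and the sequence is infinite. ∎

*Proof of Theorem 9.* Fix $\mathcal K$ and $i$. Call a derivation of length $j>i$ *late* if some trigger loaded for $F_i$ is active for $F_j$. We claim that for some $j>i$, every late derivation of length $j$ has a prefix in $V$.

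Otherwise, König's lemma gives an infinite derivation that has no prefix in $V$ and whose prefixes of length greater than $i$ are all late. Only finitely many triggers are loaded for $F_i$, so one of them stays active forever. This contradicts Definition 8.

There are finitely many derivations of each length, and $V$ is RE. So we can search for such a $j$ and call it $f(\mathcal K,i)$. Every chase sequence that obeys $V$ is $f$-prompt. Now apply Lemma 11. ∎

## 6 An Alternative to Determinism

A *randomised scheduler* is an algorithm with fair coins that reads a KB and prints a derivation step by step. Unlike a strategy, it may *stall*, that is, compute forever without printing a step although a trigger is active. The output of a stalled execution is not a chase sequence.

**Theorem 12.**

1. *Let $m\ge1$ and let $\beta$ be a computable fair strategy. There is a scheduler that flips $m$ coins and, on every KB, prints a chase sequence with probability at least $1-2^{-m}$. It terminates for all outcomes of the coins if the rule set is in $\mathsf{CTR}_\exists$, or if $\beta$ terminates on the KB.*
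2. *Suppose that a scheduler prints a chase sequence with probability $1$ on every KB. For every $\delta>0$, there is a KB with a single-head rule set in $\mathsf{CTR}_\exists$ on which it terminates with probability at most $\delta$.*
3. *Suppose that a scheduler terminates with probability at least $p$ on every KB in $\mathsf{CTK}_\exists$, and prints a chase sequence with probability at least $q$ on every KB. Then $p+q\le1$.*

*Proof.* (1) The scheduler picks $k\in\{1,\dots,2^m\}$ uniformly at random and works in phases $1,2,\dots$ It stops as soon as no trigger is active. At the start of each phase, it launches a search for a completion of the current derivation.

- In a phase before the $k$-th, it alternates one step of the search with one chase step chosen by $\beta$. If the search succeeds, it discards the result and starts the next phase.
- In phase $k$, it takes no chase step until the search succeeds. It then applies the completion found.

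Fix a KB and consider the execution with $k=\infty$. Let $k^*$ be the first phase that starts from a derivation without a completion, or $\infty$ if there is none. The number $k^*$ does not depend on the coins. The execution for any $k$ agrees with this one until phase $k$ starts.

If $k<k^*$, all searches that are launched have a solution, and the scheduler terminates. If $k>k^*$, it stays in phase $k^*$ and prints the run of $\beta$, which is fair. So it can only stall if $k=k^*$, which has probability at most $2^{-m}$.

If the rule set is in $\mathsf{CTR}_\exists$, then $k^*=\infty$ by Fact 3. The same holds if $\beta$ terminates, because every phase starts from a prefix of its run.

(2) We may assume that $\delta$ is rational. Fix $\mathcal K$ and $i$. Let $A_j$ be the event that, within $j$ steps of its own computation, the scheduler prints a derivation $F_0,\dots,F_\ell$ of one of two kinds. Either it is terminating, or $\ell\ge i$ and every trigger loaded for $F_i$ is obsolete for $F_\ell$. Note that $\ell\le j$.

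The probability of $A_j$ is a computable rational number, and it tends to $1$. Let $f(\mathcal K,i)$ be the least $j>i$ for which it is at least $1-\delta2^{-i-1}$. Then $f$ is computable. By the union bound, the output on every KB is $f$-prompt with probability at least $1-\delta$. Now apply Lemma 11.

(3) Suppose that $p+q>1$, and choose a rational $r$ with $1-p<r<q$. Run the scheduler on the KB $\mathcal K_e$ from the proof of Theorem 5. By (H1) and (H2), it creates the node $1$ with probability greater than $r$ exactly when machine $e$ does not halt. This probability can be approximated from below. So non-halting would be RE, a contradiction. ∎

We make no claim that the scheduler in (1) is efficient. By Theorem 7(2), the time it spends choosing a step cannot have a primitive recursive bound.

The next theorem measures exactly what deterministic strategies lack.

**Theorem 13.** *An oracle $X$ computes a fair strategy that is optimal for rule sets if and only if $X$ has hyperimmune degree.*

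*Proof.* Let $X$ compute a function $g$ that no computable function bounds. We may assume that $g$ is non-decreasing. After $i$ steps, our strategy checks whether there is a completion of length at most $g(i)$. If so, it takes the first step of a shortest one. Otherwise, it acts as OLDEST.

Once the check succeeds, it succeeds at all later steps and the run terminates. If it never succeeds, the run is that of OLDEST. So the strategy is fair.

Fix $\Sigma\in\mathsf{CTR}_\exists$ and $D$. Let $h(i)$ be the largest length of a shortest completion among the finitely many derivations of length $i$, or $0$ if there are none. By Fact 3, $h$ is computable. Hence $g(i)>h(i)$ for some $i$. If the run lasts $i$ steps, the check then succeeds.

Conversely, let $X$ compute a fair strategy, and suppose that $X$ does not have hyperimmune degree. Given $\mathcal K$ and $i$, the oracle can compute a step of the run by which all triggers loaded for $F_i$ are obsolete. Some computable $f$ bounds this function, so all runs are $f$-prompt. Lemma 11 gives a rule set in $\mathsf{CTR}_\exists$ on which the strategy does not always terminate. ∎

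In particular, every undecidable RE oracle suffices for rule sets. For KBs, a fair optimal strategy needs the full halting problem.

## 7 Universal Termination for Computable Strategies

Let $\mathsf{CTK}_{\mathrm{comp}}$ contain the KBs on which every computable fair strategy terminates. Let $\mathsf{CTR}_{\mathrm{comp}}$ contain the rule sets for which this holds with every database. In this section, rules may have several head atoms.

**Theorem 14.** *The classes $\mathsf{CTK}_{\mathrm{comp}}$ and $\mathsf{CTR}_{\mathrm{comp}}$ are $\Pi^0_3$-complete.*

Hardness follows from the next lemma. A *tree* is a prefix-closed set of finite sequences of natural numbers.

**Lemma 15.** *From a decider for a tree $W$, one can compute a KB $\langle\Sigma,D\rangle$ with the following properties. If $W$ has no infinite path, then $\Sigma\in\mathsf{CTR}_\forall$. If $W$ has a computable infinite path, then $\langle\Sigma,D\rangle$ has a computable infinite chase sequence.*

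*Proof.* **The reduction.** Every binary word has a unique form $x=1^{n_1}0\cdots1^{n_j}0\,1^p$. Let $\mathit{dec}(x)=(n_1,\dots,n_j)$, so that the final ones serve as padding. For binary words $x$ and $y$, let $L$ contain $y\#x$ if $\mathit{dec}(y)$ is a proper prefix of $\mathit{dec}(x)$ and the decider accepts $\mathit{dec}(x)$ within $|x|$ steps.

The atom $\mathtt N(u,b)$ says that $b$ is the emergency brake of $u$. The set $\Sigma$ contains $\Pi_L$ and, for $a\in\{0,1\}$, the rules
$$\begin{aligned}
\mathtt N(u,b)&\to\mathtt E_0(u,b)\wedge\mathtt E_1(u,b) &&(R_{\mathrm{link}})\\
\mathtt N(u,b)&\to\mathtt N(b,b)\wedge\mathtt E_\#(b,b) &&(R_{\mathrm{brake}})\\
\mathtt N(u,b)\wedge\mathtt E_a(u,b)&\to\exists v.\,\mathtt E_a(u,v)\wedge\mathtt N(v,b) &&(S_a)\\
\mathtt N(u,b)\wedge\mathtt{Acc}(u)&\to\exists v,c.\,\mathtt E_\#(u,v)\wedge\mathtt N(v,c) &&(S_\#)
\end{aligned}$$
It also contains the following rules for $a,i\in\{0,1\}$. They make the view of a term reach back to the second $\#$-edge before it.
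$$\begin{aligned}
\mathtt N(t,b)&\to\mathtt A_0(t,t) & \mathtt A_i(v,t)&\to\mathtt{Anc}(v,t)\\
\mathtt E_a(v,v')\wedge\mathtt A_i(v',t)&\to\mathtt A_i(v,t) & \mathtt E_\#(v',v)\wedge\mathtt A_1(v,t)&\to\mathtt{Init}(v,t)\\
\mathtt E_\#(v,v')\wedge\mathtt A_0(v',t)&\to\mathtt A_1(v,t)
\end{aligned}$$
Let $D=\{\mathtt E_\#(c_0,c_1),\ \mathtt E_\#(c_1,c_2),\ \mathtt N(c_2,b_1)\}$.

**From sequences to paths.** Consider an infinite chase sequence from any database. Call a null created for the variable $v$ a *node*.

A null created for $c$ occurs as the first argument of $\mathtt N$ only in $\mathtt N(c,c)$, which is added together with $\mathtt E_\#(c,c)$. So no existential rule is applied with $u=c$. A node is never the second argument of $\mathtt N$. Hence it has one brake and exactly one incoming edge. Every constant and every node has finitely many children, so König's lemma gives an infinite path of nodes.

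This path has infinitely many $\#$-edges. Otherwise, almost all its nodes would share one brake $b$. By fairness, $\mathtt N(b,b)$ eventually holds. From then on, every loaded trigger of $S_0$ or $S_1$ with this brake is obsolete, so the path could not continue.

Write the label of the path as $x_0\#x_1\#x_2\#\cdots$ with binary words $x_k$. For $k\ge2$, the rule $S_\#$ was applied to the last node of $x_k$, so this node satisfies $\mathtt{Acc}$. Its view is contained in the structure of $x_{k-1}\#x_k$. By (V2), this word is in $L$. Thus $\mathit{dec}(x_2),\mathit{dec}(x_3),\dots$ are elements of $W$, each a proper prefix of the next. They form an infinite path.

**From paths to sequences.** Let $\pi$ be a computable infinite path. Put $x_0=\varepsilon$. For $k\ge1$, compute a word $x_k$ that encodes the first $k$ entries of $\pi$, with enough padding to ensure $x_{k-1}\#x_k\in L$.

We build a derivation in rounds. At the start of round $k$, there is a term $u_k$ that has no outgoing edge and ends a path labelled $\#x_{k-1}\#$. It has a brake $b_k$ that occurs only in $\mathtt N(u_k,b_k)$. For $k=1$, take $u_1=c_2$. The round has three steps.

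1. Starting at $u_k$, spell $x_k$ by applying $R_{\mathrm{link}}$ and then $S_a$ for each letter $a$. These triggers are active because $\mathtt N(b_k,b_k)$ is absent.
2. Exhaust $\Pi_L$ and the view rules. By (V1), the last node satisfies $\mathtt{Acc}$. It has no outgoing $\#$-edge, so we can apply $S_\#$ to create $u_{k+1}$ and $b_{k+1}$.
3. Go through the triggers that were loaded at the start of the round, and apply each one that is still active.

The triggers in step 3 mention neither $u_{k+1}$ nor $b_{k+1}$, so the invariant is preserved. Step 3 also makes the derivation fair. It is infinite and computable. ∎

*Proof of Theorem 14.* A KB lies outside $\mathsf{CTK}_{\mathrm{comp}}$ exactly when it has a computable infinite chase sequence. Indeed, such a sequence extends to a computable fair strategy by acting as OLDEST everywhere else.

The statement that a given machine computes an infinite chase sequence of a given KB is $\Pi^0_2$. Quantifying existentially over machines, and for rule sets also over databases, puts both complements in $\Sigma^0_3$.

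For hardness, consider a set $A=\{x\mid\exists k\,\forall j\,\exists n\ P(x,k,j,n)\}$ with $P$ decidable. Let $W_x$ contain the empty sequence and every $(k,n_0,\dots,n_{\ell-1})$ such that $P(x,k,j,n_j)$ holds for all $j<\ell$.

If $x\notin A$, then $W_x$ has no infinite path. If $x\in A$, fixing a suitable $k$ and searching for each $n_j$ gives a computable one. Lemma 15 therefore reduces the complement of $A$ to both classes. ∎

Since $\mathsf{CTR}_\forall$ is $\Pi^1_1$-complete [3], it is strictly contained in $\mathsf{CTR}_{\mathrm{comp}}$. Some rule sets thus have infinite chase sequences, but only uncomputable ones.

## 8 Open Problems

One entry of Table 1 remains open: which oracles compute a strategy, fair or not, that is optimal for rule sets? PA degrees and hyperimmune degrees suffice, and computable oracles do not.

On a class of rule sets where membership in $\mathsf{CTR}_\exists$ is decidable, such as single-head linear rules [13], a fair strategy that is optimal for rule sets exists by exhaustive search. It would be useful to know which fragments admit one that runs in polynomial time in the data. Our counterexamples use unguarded Datalog rules, so they do not answer this for guarded rules.

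Finally, Lemma 15 relies on heads with several atoms. We do not know the complexity of $\mathsf{CTK}_{\mathrm{comp}}$ and $\mathsf{CTR}_{\mathrm{comp}}$ for single-head rules.
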